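\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\ve}{\varepsilon}
\newcommand{\emp}{\varnothing}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\argmin}{argmin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\begin{document}

\title{\sffamily Cyclic Iterations of General Resolvents:\\ The Critical Angle}
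\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The convergence of cyclic projections, of products of proximal mappings, and of Dykstra's algorithm is classically proved with a potential, such as a Bregman distance, that decreases at every step. Bauschke, Wang, and Yao introduced resolvents and projectors based on a monotone operator $F$ that need not be a gradient, a rotator for instance. They asked for a convergence theory in the absence of such a potential.

We provide a sharp theory for linear $F$ and $m\geq 2$ convex functions. In finite dimensions, the cyclic iteration of the $F$-resolvents converges for all functions with a common minimizer if and only if the sector angle of $F$ is less than $\pi/(2m)$. The inconsistent case is covered as well. Below the same critical angle, and in every Hilbert space, we extend the von Neumann--Halperin theorem and Dykstra's algorithm, and we prove linear convergence of the block Gauss--Seidel method for nonsymmetric variational inequalities. The Bregman distance is replaced by an energy of fractional order that involves the whole past of the orbit. Examples show that the angle cannot be enlarged in any of these results.
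\end{abstract}

\section{Introduction}

In all that follows, $X$ is a real Hilbert space and the \emph{kernel} $F\colon X\to X$ is a continuous linear operator that is strongly monotone, i.e., $\inf_{\|x\|=1}\scal{x}{Fx}>0$. We do not assume that $F$ is symmetric. The proper lower semicontinuous convex functions on $X$ form the set $\Gamma_0(X)$; for other notation, we follow \cite{BC}.

Recall from Bauschke, Wang, and Yao \cite{BWY} that the \emph{$F$-resolvent} of a monotone operator $A$ is $(A+F)^{-1}F$. If $A=\partial\iota_C$ is the normal cone operator of a nonempty closed convex set $C$, then this is the \emph{$F$-projector} onto $C$. Let $m\geq2$, let $f_1,\dots,f_m$ be in $\Gamma_0(X)$, and extend this list by $f_{k+m}=f_k$. We study the \emph{cyclic iteration}
\begin{equation}\label{e:cyc}
x_0\in X,\qquad(\forall k\geq1)\quad x_k=T_kx_{k-1},\quad\text{where}\quad T_k=(\partial f_k+F)^{-1}F.
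\end{equation}
We write $T=T_m\cdots T_1$, so that $x_{mn}=T^nx_0$.

For $F=\Id$, the theory of \eqref{e:cyc} is classical. Von Neumann and Halperin \cite{Hal} treated subspaces, and Bregman and Gubin, Polyak, and Raik \cite{GPR} treated convex sets; for resolvents, see \cite{BR}. Dykstra's variant \cite{BD} finds the projection onto the intersection. Much of this survives when the kernel is the gradient of a convex function \cite{Breg,BL,BBC}, because the Bregman distance then serves as a potential. A nonsymmetric kernel has no Bregman distance. This obstacle was pointed out in \cite[Remark~9.9]{BWY}, where a convergence theory for $F$-resolvents was called for; the one case settled there is the iteration of the $F$-resolvent of $\Id$.

Such resolvents have since become a standard tool, under the name of warped resolvents. However, B\`ui and Combettes \cite{BuiC} and Giselsson \cite{Gis} obtain convergence by following each resolvent step with a projection onto a half-space, and \cite{MBG} adds a momentum term. The uncorrected iteration matters because it governs the multiplicative Schwarz method for nonsymmetric problems, while its Dykstra variant contains the block Gauss--Seidel method. For these methods, typical results treat the skew part as a lower order perturbation \cite{CW}, impose a block contraction condition \cite{SFPP}, or alter the algorithm \cite{SD}.

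\emph{Our goal is to show that convergence is decided by a single number, the angle $\theta$ of $F$, and that its critical value is exactly $\pi/(2m)$.} The main result is Theorem~\ref{t:main}. It says, for example, that alternating projections based on the rotator by $\theta\in[0,\pi/2[$ converge for all pairs of intersecting closed convex sets if and only if $\theta<\pi/4$. We know of no earlier determination of this threshold for general $m$, even for subspaces.

We proceed as follows. The angle is defined in Section~\ref{s:angle}. Section~\ref{s:energy} constructs a substitute for the Bregman distance, and Section~\ref{s:chains} supplies a geometric tool. Convergence of \eqref{e:cyc} (Theorem~\ref{t:conv}) is proved in Section~\ref{s:conv}, and the converse in Section~\ref{s:only}. Section~\ref{s:sum} deals with Dykstra's algorithm, subspaces, and the Gauss--Seidel method in Hilbert space. Limiting examples are collected in Section~\ref{s:ex}.

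\section{The angle of the kernel}\label{s:angle}

\begin{fact}[Bauschke--Wang--Yao]\label{f:res}
\emph{(See \cite[Proposition~4.2]{BWY}.)}
Let $f\in\Gamma_0(X)$. Then $T_f=(\partial f+F)^{-1}F$ is single-valued with domain $X$, its fixed points are the minimizers of $f$, and
\[
(\forall x\in X)(\forall y\in X)\quad\scal{T_fx-T_fy}{FT_fx-FT_fy}\leq\scal{T_fx-T_fy}{Fx-Fy}.
\]
\end{fact}

In our setting, it follows that $T_f$ is Lipschitz continuous, with a constant that depends only on $F$. Note that \eqref{e:cyc} means $F(x_{k-1}-x_k)\in\partial f_k(x_k)$.

\begin{definition}
The \emph{angle} of $F$ is the smallest $\theta\in[0,\pi/2[$ such that
\begin{equation}\label{e:angle}
(\forall x\in X)(\forall y\in X)\quad|\scal{y}{Fx}-\scal{x}{Fy}|\leq2\tan\theta\,\sqrt{\scal{x}{Fx}\scal{y}{Fy}}.
\end{equation}
\end{definition}

\begin{remark}\label{r:angle}
We record some basic properties.
\begin{enumerate}
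\item The kernels $F$, $F^*$, and $F^{-1}$ have the same angle, which vanishes precisely when $F=F^*$. The rotator by $\theta\in[0,\pi/2[$ in $\RR^2$ has angle $\theta$.
\item Let $w=x+\ii y$ be in the complexification of $X$. Then $\scal{w}{Fw}$ has real part $\scal{x}{Fx}+\scal{y}{Fy}$ and imaginary part $\scal{y}{Fx}-\scal{x}{Fy}$. Hence $|\arg\scal{w}{Fw}|\leq\theta$ if $w\neq0$.
\item By a theorem of Asplund \cite{Asp}, $F$ is $n$-cyclically monotone if and only if $\theta\leq\pi/n$. Our critical angle for $m$ functions is thus the critical angle for $2m$-cyclic monotonicity. We shall not use this fact.
\end{enumerate}
\end{remark}

\section{A substitute for the Bregman distance}\label{s:energy}

In this section and in Sections~\ref{s:conv} and \ref{s:sum}, we assume that
\begin{equation}\label{e:standing}
\boxed{\quad\theta<\frac{\pi}{2m},\quad\text{and $\beta$ is a fixed number with}\quad\frac{2\theta}{\pi}<\beta<\frac1m.\quad}
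\end{equation}
In particular, $0<2\beta<1$. The letter $c$ denotes positive constants that depend only on $F$, $m$, and $\beta$; its value may change between occurrences. Everything rests on the function
\[
Q(\zeta)=\frac{1-\zeta}{(1-\zeta^m)^{\beta}}\qquad(|\zeta|<1),
\]
where powers and arguments refer to the principal branch.

\begin{lemma}\label{l:sector}
If $|\zeta|<1$, then $|\arg Q(\zeta)|\leq(1-\beta)\pi/2$.
\end{lemma}
\begin{proof}
Set $\omega_j=e^{2\pi\ii j/m}$ and $a_j=\arg(1-\omega_j\zeta)\in\left]-\pi/2,\pi/2\right[$. Since $\log(1-\zeta^m)=\sum_{j=0}^{m-1}\log(1-\omega_j\zeta)$, an argument of $Q(\zeta)$ is
\begin{equation}\label{e:arg}
(1-m\beta)a_0+\beta\sum_{j=1}^{m-1}(a_0-a_j).
\end{equation}
For $1\leq j<m$, the M\"obius map $\zeta\mapsto(1-\zeta)/(1-\omega_j\zeta)$ sends $0$ to $1$, and it sends $e^{\ii t}$ to $e^{-\ii\pi j/m}\sin(t/2)/\sin(t/2+\pi j/m)$. It therefore maps the disc onto the half-plane that is bounded by $\RR e^{-\ii\pi j/m}$ and contains $1$. Thus $-\pi j/m<a_0-a_j<\pi-\pi j/m$, and the sum in \eqref{e:arg} has modulus less than $(m-1)\pi/2$. Finally, $(1-m\beta)+\beta(m-1)=1-\beta$.
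\end{proof}

We need some notation. Given an integer $N\geq1$, set $\rho=1-1/(2N)$, so that $1/2\leq\rho^k\leq1$ for $0\leq k\leq N$. The symbol $\oint$ denotes the mean over the circle $|\zeta|=\rho$. For $u$ and $v$ in $X^N$, set
\[
[u,v]=\sum_{k=1}^N\rho^{2k}\scal{u_k}{v_k}\quad\text{and}\quad\hat v(\zeta)=\sum_{k=1}^Nv_k\zeta^k,
\]
and let $F$ act on $X^N$ termwise. If $G$ is holomorphic in the unit disc with real Taylor coefficients, then $G*u\in X^N$ consists of the Taylor coefficients of $G\hat u$ of orders $1,\dots,N$. We have $G_1*(G_2*u)=(G_1G_2)*u$, and Parseval's identity gives $[G*u,v]=\oint\operatorname{Re}\big(G\scal{\hat u}{\hat v}\big)$.

\begin{proposition}[positivity]\label{p:pos}
Let $G\in\{Q,1/Q\}$, let $K\in\{F,F^*\}$, and let $v\in X^N$. Then
\[
\oint|G|\,\|\hat v\|^2\leq c\,[G*v,Kv].
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{l:sector} and Remark~\ref{r:angle}, the number $G\scal{\hat v}{K\hat v}$ lies in the sector $|\arg|\leq(1-\beta)\pi/2+\theta$, and this angle is less than $\pi/2$ by \eqref{e:standing}. By strong monotonicity, its modulus is at least $|G|\|\hat v\|^2/c$. Take real parts and integrate.
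\end{proof}

\begin{lemma}\label{l:int}
The following hold.
\begin{enumerate}
\item On the circle $|\zeta|=\rho$, we have $|Q|\leq cN^\beta$ and $1/|Q|\leq cN^{1-\beta}$.
\item $\oint|Q|^2\leq c$ and $\oint|Q|\,|1-\zeta|^{-2}\leq cN^\beta$.
\item Suppose that $G=1/Q$ and $p=4$, or that $G=Q$ and $p>2/\beta$. Then there is $c_p$, independent of $N$, such that $\big(\sum_{k=1}^N\|v_k\|^p\big)^{2/p}\leq c_p\oint|G|\|\hat v\|^2$ for all $v\in X^N$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Since $1-\rho\leq|1-\zeta^m|\leq m|1-\zeta|$, we have $|Q|\leq2(1-\rho)^{-\beta}$ and $1/|Q|\leq m^\beta|1-\zeta|^{\beta-1}$.

(ii): The mean of $|1-\zeta|^{-s}$ over $|\zeta|=r<1$ is bounded if $0<s<1$, and it is $O((1-r)^{1-s})$ if $s>1$. Moreover, $\oint|1-\zeta^m|^{-s}$ equals this mean for $r=\rho^m$. Now use $|Q|^2\leq4|1-\zeta^m|^{-2\beta}$ and $|Q||1-\zeta|^{-2}\leq|1-\zeta|^{-1-\beta}+|1-\zeta^m|^{-1-\beta}$.

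(iii): Let $p'=p/(p-1)$. The inequalities of Hausdorff--Young and H\"older yield
\[
\Big(\sum_k\rho^{pk}\|v_k\|^p\Big)^{2/p}\leq\Big(\oint\|\hat v\|^{p'}\Big)^{2/p'}\leq\Big(\oint|G|^{-p/(p-2)}\Big)^{(p-2)/p}\oint|G|\|\hat v\|^2.
\]
In the first case, the first factor on the right is bounded by (ii). In the second case, it is bounded because $1/|Q|\leq m^\beta|1-\zeta|^{\beta-1}$ and $(1-\beta)p/(p-2)<1$.
\end{proof}

Convexity enters through the next lemma, which compares each point with all earlier points at which the same function was used. This device is the multiplier method of O'Shea, Zames, and Falb from control theory (see \cite{ZF,ZCH}); Lessard, Recht, and Packard \cite{LRP} brought it to optimization, together with exponential weights. What is specific to our problem is the fractional multiplier $(1-\zeta^m)^\alpha$.

\begin{lemma}[subgradient inequality with memory]\label{l:mem}
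Let $\alpha\in\left]0,1\right[$, set $M(\zeta)=(1-\zeta^m)^\alpha$, and set $W_k=\prod_{1\leq s<\lceil k/m\rceil}(1-\alpha/s)$. Then $(W_k)$ is nonincreasing and $0<W_k\leq\lceil k/m\rceil^{-\alpha}$. Let $(\varphi_k)$ be an $m$-periodic sequence of nonnegative functions in $\Gamma_0(X)$, and let $a_k^*\in\partial\varphi_k(a_k)$ and $p_k\in\dom\varphi_k$ for $1\leq k\leq N$. Then
\[
[M*a,a^*]\geq(1-\rho)^\alpha\sum_{k=1}^N\rho^{2k}\varphi_k(a_k)+\sum_{k=1}^N\rho^{2k}W_k\big(\scal{p_k}{a_k^*}-\varphi_k(p_k)\big).
\]
\end{lemma}
\begin{proof}
The bound on $W_k$ follows from $1-t\leq e^{-t}$. Write $(1-\zeta)^\alpha=1-\sum_{s\geq1}h_s\zeta^s$, where every $h_s$ is positive. Let $j=\lceil k/m\rceil$. Then $W_k$ is the coefficient of $\zeta^{j-1}$ in $(1-\zeta)^{\alpha-1}$, so $W_k=1-\sum_{s<j}h_s$. Hence
\[
(M*a)_k=\sum_{s<j}h_s(a_k-a_{k-ms})+W_k(a_k-p_k)+W_kp_k,
\]
and the subgradient inequality gives
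\[
\scal{(M*a)_k}{a_k^*}\geq\varphi_k(a_k)-\sum_{s<j}h_s\varphi_{k-ms}(a_{k-ms})+W_k\big(\scal{p_k}{a_k^*}-\varphi_k(p_k)\big).
\]
Multiply by $\rho^{2k}$ and sum. The total coefficient of $\varphi_k(a_k)$ is at least $\rho^{2k}(1-\sum_{s\geq1}h_s\rho^{2ms})=\rho^{2k}(1-\rho^{2m})^\alpha\geq\rho^{2k}(1-\rho)^\alpha$.
\end{proof}

When the functions $f_i$ are nonnegative, we measure progress by the sum of their ordinary Moreau envelopes,
\[
\Phi(x)=\sum_{i=1}^m\min_{p\in X}\big(f_i(p)+\tfrac12\|x-p\|^2\big).
\]
The function $\Phi$ is convex and continuous, its zeros are the common zeros of the $f_i$, and
\begin{equation}\label{e:Phi}
(\forall x\in X)(\forall w\in X)\quad\Phi(x)\leq2\Phi(w)+m\|x-w\|^2.
\end{equation}

\begin{theorem}[basic estimate]\label{t:basic}
There is $c_0>0$, depending only on $F$, $m$, and $\beta$, with the following property. Suppose that the $f_i$ are nonnegative, let $(x_k)$ satisfy \eqref{e:cyc}, let $w\in X$, and let $1\leq\tau\leq n$ be integers. Then
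\[
\max_{k\leq mn}\|x_k-x_0\|^2+\sum_{j=1}^n\Phi(x_{mj})\leq c_0B,
\]
where $B=(n/\tau)^{2\beta}\big(\|x_0-w\|^2+\tau\Phi(x_0)\big)+n\Phi(w)$.
\end{theorem}
\begin{proof}
After a translation, $x_0=0$. Set $N=mn$, $d_k=x_k-x_{k-1}$, and
\[
D^2=\sum_{k=1}^N\|d_k\|^2,\quad Y=\max_{k\leq N}\|x_k\|,\quad V=\sum_{k=1}^Nf_k(x_k),\quad E=\oint\frac{\|\hat d\|^2}{|Q|}.
\]
Parseval's identity and Lemma~\ref{l:int}(i) give $D^2\leq cn^\beta E$. For $k\leq N$, the vector $x_k$ is the $k$th Taylor coefficient of $\hat d/(1-\zeta)$, so $\rho^k\|x_k\|\leq\oint\|\hat d\|/|1-\zeta|$. By Cauchy--Schwarz and Lemma~\ref{l:int}(ii), $Y^2\leq cn^\beta E$.

Set $w_k=0$ if $k\leq m\tau$, and $w_k=w$ otherwise. Let $p_k$ minimize $f_k+\frac12\|\cdot-w_k\|^2$, and let $e_k$ be the minimum value. Apply Lemma~\ref{l:mem} with $\alpha=\beta$, $\varphi_k=f_k$, $a_k=x_k$, and $a_k^*=-Fd_k$. Since $M*a=(1/Q)*d$, Proposition~\ref{p:pos} and the two bounds above yield
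\begin{equation}\label{e:three}
D^2+Y^2+V\leq cn^\beta\sum_{k=1}^N\rho^{2k}W_k\big(f_k(p_k)+\scal{p_k-w_k}{Fd_k}+\scal{w_k}{Fd_k}\big).
\end{equation}
We estimate the three resulting sums. For $s\in\{1,2\}$, we have $s\beta<1$ and thus
\[
n^{s\beta}\sum_{k=1}^NW_k^se_k\leq cn^{s\beta}\big(\tau^{1-s\beta}\Phi(0)+n^{1-s\beta}\Phi(w)\big)\leq cB.
\]
Since $f_k(p_k)\leq e_k$ and $\|p_k-w_k\|^2\leq2e_k$, the first two terms contribute at most $cB$ and $cD\sqrt B$ to \eqref{e:three}. For $k>m\tau$, the weights $\rho^{2k}W_k$ decrease and do not exceed $\tau^{-\beta}$. Summation by parts gives $\|\sum_{m\tau<k\leq N}\rho^{2k}W_kd_k\|\leq2\tau^{-\beta}Y$, so the third term contributes at most $c(n/\tau)^\beta\|w\|Y\leq cY\sqrt B$. Altogether, $D^2+Y^2+V\leq cB+c(D+Y)\sqrt B$, and hence $D^2+Y^2+V\leq cB$.

Finally, $\Phi(x_{mj})\leq\sum_{m(j-1)<k\leq mj}\big(f_k(x_k)+\frac12\|x_{mj}-x_k\|^2\big)$, which implies $\sum_{j=1}^n\Phi(x_{mj})\leq V+m^2D^2$.
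\end{proof}

\section{Approximate projections onto nested sets}\label{s:chains}

Theorem~\ref{t:basic} allows the orbit to grow like $n^\beta$, and growth does occur in infinite dimensions (Example~\ref{ex:unb}). In finite dimensions, we exclude it with a length estimate. For exact projections onto nested convex sets, such an estimate follows from the rectifiability of self-contracted curves \cite{MP,DDDL,ST}. Our steps will only be bounded by a large multiple of the distance to the next set, so we give a full proof. Step~3 below is the width argument of Manselli and Pucci \cite{MP}, in the form used in \cite{DDD}.

A \emph{chain} in $\RR^d$ consists of points $y_0,\dots,y_N$ together with vectors $g_j$ and numbers $\delta_j$ such that $\|g_j\|\leq1$ and $\|y_{j+1}-y_j\|\leq\delta_j$ for $0\leq j<N$. We write $\ell_{j,l}=\delta_j+\dots+\delta_{l-1}$. A \emph{subchain} is a restriction to an interval of indices.

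\begin{proposition}\label{p:chain}
Let $d\geq0$ and let $\lambda\in\left]0,1\right]$. Then there are $\ve\in\left]0,1\right]$ and $L\geq1$ such that $\ell_{0,N}\leq L\sigma$ for every chain in $\RR^d$ and every $\sigma\geq0$ satisfying
\begin{align}
\scal{g_j}{y_j-y_l}&\geq\lambda\delta_j-\ve\ell_{j,l}&&(0\leq j<l\leq N),\label{e:c1}\\
\scal{g_j}{y_j-y_0}&\geq\lambda\delta_j-\sigma&&(0\leq j<N).\label{e:c2}
\end{align}
\end{proposition}
\begin{proof}
We use induction on $d$. If $d=0$, take $\ve=\lambda/2$; then \eqref{e:c1} with $l=j+1$ forces $\delta_j=0$. Let $d\geq1$, and let $\ve'$ and $L'$ be the constants for $d-1$ and $\lambda$. Set $\mu=\ve'/4$ and $\kappa=\mu/(14L')$. Choose an integer $I$ such that any $I$ unit vectors in $\RR^d$ include two at distance at most $\kappa$. Set
\[
C_1=\big(4/(\lambda\kappa)\big)^I\quad\text{and}\quad\eta=\min\big\{\kappa,\tfrac12(1+C_1)^{-d-1}\big\}.
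\]
Call a chain \emph{good} if
\begin{equation}\label{e:good}
\scal{g_j}{y_j-y_l}\geq\lambda\delta_j-\eta\|y_j-y_l\|\qquad(0\leq j<l\leq N).
\end{equation}
Subchains of good chains are good.

\emph{Step 1: If a good chain and $\sigma\geq0$ satisfy}
\begin{equation}\label{e:ret}
\scal{g_j}{y_j-y_0}\geq\lambda\delta_j-\eta\|y_j-y_0\|-\sigma\qquad(0\leq j<N),
\end{equation}
\emph{then $\|y_N-y_0\|\leq C_1\sigma$.}

Take $y_0=0$ and suppose that $\|y_N\|>C_1\sigma$. By \eqref{e:ret}, $\lambda\delta_j\leq2\|y_j\|+\sigma$, so $\|y_{j+1}\|\leq(4/\lambda)\max\{\|y_j\|,\sigma\}$. Set $r_0=\sigma$. For $i=1,\dots,I$, let $n_i$ be the first index with $\|y_{n_i}\|>r_{i-1}/\kappa$, and set $r_i=\|y_{n_i}\|$. Inductively, $r_i\leq(4/(\lambda\kappa))^i\sigma$, so these indices exist; they increase strictly. By the choice of $I$, two of them, $a<n$, satisfy
\[
\sigma<\kappa r,\quad r<\kappa\|y_n\|,\quad\big\|v-y_n/\|y_n\|\big\|\leq\kappa,\quad\text{where $r=\|y_a\|$ and $v=y_a/r$.}
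\]
Let $b>a$ be the first index with $\ell_{a,b}\geq\mu r$. Then $b\leq n$, because $\ell_{a,n}\geq\|y_n\|-r\geq r$.

Let $a\leq j<b$. Then $\|y_j-rv\|<\mu r$, so $\|y_j\|\leq2r$ and $0\leq\scal{y_j}{v}\leq2r$. From \eqref{e:good} with $l=n$, we get $\scal{g_j}{y_n}\leq2r+\kappa(2r+\|y_n\|)\leq4\kappa\|y_n\|$. This and \eqref{e:ret} give
\begin{equation}\label{e:tilt}
\scal{g_j}{v}\leq5\kappa\quad\text{and}\quad\scal{g_j}{y_j}\geq\lambda\delta_j-3\kappa r.
\end{equation}
The second inequality implies $\scal{g_j}{v}\geq-3\kappa-\mu$; thus $|\scal{g_j}{v}|\leq2\mu$. Denote orthogonal projection onto $v^\perp$ by a bar, and note that $\bar y_a=0$. For $a\leq j<l\leq b$, we deduce from \eqref{e:good} and \eqref{e:tilt} that
\begin{align*}
\scal{\bar g_j}{\bar y_j-\bar y_l}&\geq\lambda\delta_j-(\eta+2\mu)\ell_{j,l}\geq\lambda\delta_j-\ve'\ell_{j,l},\\
\scal{\bar g_j}{\bar y_j-\bar y_a}&=\scal{g_j}{y_j}-\scal{g_j}{v}\scal{y_j}{v}\geq\lambda\delta_j-13\kappa r.
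\end{align*}
The induction hypothesis applies to the projected subchain, with the same numbers $\delta_j$. It yields $\mu r\leq\ell_{a,b}\leq13L'\kappa r<\mu r$, a contradiction.

\emph{Step 2: In a good chain, for each $j<N$ there is a unit vector $u$ such that $\scal{u}{y_j-y_l}\geq\eta\|y_j-y_l\|$ for all $l>j$.}

We may take $j=0$ and $y_0=0$. By separation, it suffices to show that every convex combination of the vectors $e_l=y_l/\|y_l\|$, where $y_l\neq0$, has norm at least $\eta$. By Carath\'eodory's theorem, we may write the combination as $\sum_{i=1}^pt_ie_{l_i}$ with $p\leq d+1$, $t_i>0$, and $l_1<\dots<l_p$. Set
\[
s_i=\Big\|\sum_{h\geq i}t_he_{l_h}\Big\|\quad\text{and}\quad\nu_i=\sum_{h\geq i}\frac{t_h}{\|y_{l_h}\|}\geq\frac{t_i}{\|y_{l_i}\|}.
\]
Average \eqref{e:good} over $l=l_h$, $h\geq i$, with the weights $t_h/(\nu_i\|y_{l_h}\|)$. This shows that the subchain from $0$ to $l_i$ satisfies \eqref{e:ret} with $\sigma=(s_i+\eta)/\nu_i$. By Step~1, $t_i\leq C_1(s_i+\eta)$. Since $s_{i+1}\leq s_i+t_i$, we obtain $s_i+\eta\leq(1+C_1)^{i-1}(s_1+\eta)$. Hence $1=\sum_it_i\leq(1+C_1)^{d+1}(s_1+\eta)$, and so $s_1\geq\eta$.

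\emph{Step 3: There is $C_2$, depending only on $d$ and $\lambda$, such that $\ell_{0,N}\leq C_2\sigma$ for every good chain satisfying \eqref{e:c2}.}

Fix a finite $\eta/2$-net $U$ of the unit sphere and set $H_j=\sum_{u\in U}\max_{l\geq j}\scal{u}{y_l-y_0}$. Step~1, applied to the initial subchains, gives $|H_j|\leq|U|C_1\sigma$. Let $j<N$. By \eqref{e:good}, $\lambda\delta_j\leq2\|y_j-y_l\|$ for $l>j$. By Step~2, some $u\in U$ therefore satisfies $\scal{u}{y_j-y_l}\geq\eta\lambda\delta_j/4$ for all $l>j$. Hence $H_j-H_{j+1}\geq\eta\lambda\delta_j/4$, and $C_2=8|U|C_1/(\eta\lambda)$ works.

\emph{Step 4: Conclusion.} Set $L=C_2+(C_2+1)/\lambda$ and $\ve=\eta/(2L)$. We use induction on $N$, the case $N=0$ being trivial. Consider a chain satisfying \eqref{e:c1} and \eqref{e:c2}, and let $j<l\leq N-1$. By \eqref{e:c1}, the subchain from $j$ to $l$ satisfies \eqref{e:c2} with $\|y_j-y_l\|+\ve\ell_{j,l}$ in place of $\sigma$. Thus $\ell_{j,l}\leq L\|y_j-y_l\|+\frac12\ell_{j,l}$, i.e., $\ve\ell_{j,l}\leq\eta\|y_j-y_l\|$. The subchain from $0$ to $N-1$ is therefore good, and Step~3 gives $\ell_{0,N-1}\leq C_2\sigma$. Since $\lambda\delta_{N-1}\leq\ell_{0,N-1}+\sigma$ by \eqref{e:c2}, we conclude that $\ell_{0,N}\leq L\sigma$.
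\end{proof}

\section{Cyclic iterations converge below the critical angle \ldots}\label{s:conv}

\begin{lemma}\label{l:stage}
There are $q\in\left]0,1/2\right]$ and $A\geq1$, depending only on $F$, $m$, and $\beta$, with the following property. Suppose that the $f_i$ are nonnegative and have a common zero. Let $(x_k)$ satisfy \eqref{e:cyc}, and let $D$ be the distance from $x_0$ to $\{\Phi\leq q^2\Phi(x_0)\}$. Then there is $j\geq1$ such that
\[
\Phi(x_{mj})\leq q\Phi(x_0)\quad\text{and}\quad\max_{k\leq mj}\|x_k-x_0\|\leq AD.
\]
If $\Phi(x_0)>0$, then one can take $j\leq A(1+D^2/\Phi(x_0))$.
\end{lemma}
\begin{proof}
Choose an integer $\Lambda$ so large that $q=\Lambda^{\beta-1/2}\leq\min\{1/2,1/(3c_0)\}$. Set $a=\Phi(x_0)$. If $a=0$, then $(x_k)$ is constant. Otherwise, let $w$ be the point of $\{\Phi\leq q^2a\}$ nearest to $x_0$. By \eqref{e:Phi}, $a\leq2mD^2$. Set $\tau=\lceil D^2/a\rceil$ and $n=\Lambda\tau$. Then $D^2\leq\tau a\leq(1+2m)D^2$, and the quantity $B$ in Theorem~\ref{t:basic} satisfies
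\[
B\leq3\Lambda^{2\beta}\tau a=3nq^2a.
\]
Hence $\Phi(x_{mj})\leq3c_0q^2a\leq qa$ for some $j\in\{1,\dots,n\}$, while $\|x_k-x_0\|^2\leq3c_0\Lambda^{2\beta}(1+2m)D^2$ for all $k\leq mn$.
\end{proof}

\begin{theorem}[cyclic $F$-resolvent iteration]\label{t:conv}
Suppose that $\theta<\pi/(2m)$ and that $z_0\in\Fix T$. Set $z_k=T_kz_{k-1}$, and let $(x_k)$ satisfy \eqref{e:cyc}. Then the following hold.
\begin{enumerate}
\item $\sum_{k\geq1}\|(x_k-x_{k-1})-(z_k-z_{k-1})\|^4<+\infty$, and every weak sequential cluster point of $(T^nx_0)$ lies in $\Fix T$.
\item $\Fix T$ is closed and convex. It equals $\bigcap_i\argmin f_i$ if this intersection is nonempty.
\item If $X$ is finite-dimensional, then $(T^nx_0)$ converges to a point in $\Fix T$. Moreover, $\sup_n\|T^nx_0-x_0\|\leq L\dist(x_0,\Fix T)$, where $L$ does not depend on $x_0$ or on the $f_i$.
\item Suppose that $f_i=\iota_{C_i}$, that $Z=\bigcap_iC_i\neq\emp$, and that $\sum_i\dist^2(\cdot,C_i)\geq\mu\dist^2(\cdot,Z)$ for some $\mu>0$. Then $(x_k)$ converges linearly to a point in $Z$.
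\end{enumerate}
\end{theorem}
\begin{proof}
The sequence $(z_k)$ is $m$-periodic, and $v_k=F(z_{k-1}-z_k)\in\partial f_k(z_k)$. Thus the functions
\[
\tilde f_k\colon y\mapsto f_k(z_k+y)-f_k(z_k)-\scal{y}{v_k}
\]
are $m$-periodic in $k$, nonnegative, and zero at $0$. Since $F$ is linear, $(x_k-z_k)$ satisfies \eqref{e:cyc} for the $\tilde f_k$. For (i)--(iii), we may therefore assume that $f_k\geq0=f_k(0)$ and $z_k=0$. For the last claim in (ii), take $z_0$ to be a common minimizer; the reduction is then a translation. Set $Z=\bigcap_i\argmin f_i=\{\Phi=0\}$.

(i): Set $d_1=x_1$ and $d_k=x_k-x_{k-1}$ for $k\geq2$. Apply Lemma~\ref{l:mem} with $\alpha=\beta$, $\varphi_k=f_k$, $a_k=x_k$, $p_k=0$, and $a^*=-Fd+(Fx_0,0,\dots,0)$. As $M*a=(1/Q)*d$, we find that $[(1/Q)*d,Fd]\leq\|x_1\|\|Fx_0\|$ for every $N$. Proposition~\ref{p:pos} and Lemma~\ref{l:int}(iii) give $\sum_k\|d_k\|^4<+\infty$. Now suppose that $x_{mn}\rightharpoonup x$ along a subsequence. For $1\leq i\leq m$, we have $x_{mn+i}\rightharpoonup x$ along this subsequence, and $\partial f_i(x_{mn+i})\ni-Fd_{mn+i}\to0$. Hence $x\in Z\subseteq\Fix T$.

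(ii): The proof of (i), applied to $x_0\in\Fix T$, shows that $\Fix T=Z$.

(iii): Repeated use of Lemma~\ref{l:stage} produces a subsequence $(b_i)$ of $(T^nx_0)$ with $b_0=x_0$ and $\Phi(b_{i+1})\leq q\Phi(b_i)$. The closed convex sets $K_i=\{\Phi\leq\Phi(b_i)\}$ decrease and contain $Z$. Since $K_{i+2}\subseteq\{\Phi\leq q^2\Phi(b_i)\}$, all iterates $x_k$ from $b_i$ to $b_{i+1}$ lie within $AD_i$ of $b_i$, where $D_i=\dist(b_i,K_{i+2})$. Set $\lambda=(1+2A)^{-2}$. We claim that for every $s$ there is $s'>s$ such that
\begin{equation}\label{e:claim}
\text{all iterates from $b_s$ to $b_{s'}$ lie within $\lambda^{-1}\dist(b_s,K_{s'})$ of $b_s$.}
\end{equation}
Call $i\geq s$ admissible if $D_{l+1}>(1+2A)D_l$ whenever $s\leq l<i$. For admissible $i$, we have $\sum_{s\leq l<i}AD_l\leq D_i/2$, so all iterates from $b_s$ to $b_i$ lie within $D_i/2$ of $b_s$. Consequently,
\[
D_i/2\leq\dist(b_s,K_{i+2})\leq\dist(b_s,Z).
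\]
If every $i\geq s$ were admissible, then $D_i\to+\infty$, contrary to this bound. So there is a largest admissible $i$, and it satisfies $D_{i+1}\leq(1+2A)D_i$. The iterates from $b_s$ to $b_{i+2}$ thus lie within $\big(\frac12+A+A(1+2A)\big)D_i=\lambda^{-1}D_i/2$ of $b_s$. This proves \eqref{e:claim} with $s'=i+2$.

Define $s_0=0$ and $s_{j+1}=(s_j)'$, and set $y_j=b_{s_j}$ and $\delta_j=\lambda^{-1}\dist(y_j,K_{s_{j+1}})$. Let $g_j$ be the unit vector pointing to $y_j$ from its nearest point in $K_{s_{j+1}}$, or $g_j=0$ if $\delta_j=0$. Then $\|y_{j+1}-y_j\|\leq\delta_j$ and
\[
(\forall p\in K_{s_{j+1}})\quad\scal{g_j}{y_j-p}\geq\lambda\delta_j.
\]
Taking $p=y_l$ with $l>j$ gives \eqref{e:c1}. Taking for $p$ the point of $Z$ nearest to $x_0$ gives \eqref{e:c2} with $\sigma=\dist(x_0,Z)$. By Proposition~\ref{p:chain}, $\sum_j\delta_j\leq L\dist(x_0,Z)$. In view of \eqref{e:claim}, $(x_k)$ is a Cauchy sequence that stays within $L\dist(x_0,Z)$ of $x_0$. Its limit lies in $Z$ because $\Phi(y_j)\to0$.

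(iv): Here $\dist^2(\cdot,Z)\leq2\Phi/\mu$, so $D^2\leq2\Phi(x_0)/\mu$ in Lemma~\ref{l:stage}. Each application of that lemma thus takes at most $A(1+2/\mu)$ applications of $T$, reduces $\Phi$ by the factor $q$, and moves the iterates by at most $A\sqrt{2\Phi/\mu}$, with $\Phi$ evaluated at its start. Summing the geometric series gives the result.
\end{proof}

\begin{corollary}[dichotomy]
Suppose that $X$ is finite-dimensional and that $\theta<\pi/(2m)$. Then either every orbit of $T$ converges to a fixed point, or every orbit of $T$ is unbounded.
\end{corollary}
\begin{proof}
Suppose that $(T^nx_0)$ is bounded. Then $(x_k)$ lies in a closed ball $C$, and so it also satisfies \eqref{e:cyc} for the functions $f_i+\iota_C$. The composition of their $F$-resolvents has a fixed point by Brouwer's theorem. By Theorem~\ref{t:conv}(iii), $(x_{mn})$ converges. Hence $\Fix T\neq\emp$, and Theorem~\ref{t:conv}(iii) applies to every orbit of $T$.
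\end{proof}

\section{\ldots\ and only there}\label{s:only}

In this section, the angle $\theta$ is arbitrary.

\begin{proposition}\label{p:lines}
Suppose that $\theta>\pi/(2m)$, or that $\theta=\pi/(2m)$ and $X$ is finite-dimensional. Then there are $m$ lines through the origin and a starting point for which the cyclic $F$-projections, and also $(T^nx_0)$, fail to converge. In the first case, $\|x_k\|\to+\infty$ geometrically.
\end{proposition}
\begin{proof}
By \eqref{e:angle}, $\tan\theta$ is the norm of the skew form $\frac12(\scal{y}{Fx}-\scal{x}{Fy})$ with respect to the inner product $\frac12(\scal{y}{Fx}+\scal{x}{Fy})$. This norm is the supremum over orthonormal pairs, and it is attained in finite dimensions. So there are $a$ and $b$ with
\[
\scal{a}{Fa}=\scal{b}{Fb}=1\quad\text{and}\quad\scal{b}{Fa}=-\scal{a}{Fb}=t\geq\tan\frac{\pi}{2m},
\]
where the inequality is strict in the first case. Set $e_k=\cos(k\pi/m)a+\sin(k\pi/m)b$ and $C_k=\RR e_k$. Then $e_{k+m}=-e_k$, $C_{k+m}=C_k$, and $\scal{e_k}{Fe_k}=1$. The $F$-projector onto $C_k$ is $x\mapsto\scal{e_k}{Fx}e_k$. Starting from $x_0=e_0$, we obtain $x_k=\kappa^ke_k$, where
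\[
\kappa=\scal{e_k}{Fe_{k-1}}=\cos\frac\pi m+t\sin\frac\pi m=1+\Big(t-\tan\frac{\pi}{2m}\Big)\sin\frac\pi m\geq1.
\]
Thus $T^nx_0=(-\kappa^m)^nx_0$, and $\kappa>1$ in the first case.
\end{proof}

\begin{theorem}[critical angle]\label{t:main}
Suppose that $X$ is finite-dimensional, and let $m\geq2$. Then the following are equivalent.
\begin{enumerate}
\item $\theta<\pi/(2m)$.
\item For all $f_1,\dots,f_m$ in $\Gamma_0(X)$ with $\Fix T\neq\emp$, every orbit of $T$ converges to a fixed point.
\item For all $f_1,\dots,f_m$ in $\Gamma_0(X)$ with a common minimizer, every sequence \eqref{e:cyc} converges to a common minimizer.
\item For any $m$ closed convex sets with a common point, the cyclic $F$-projections converge to a common point, whatever the starting point.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{t:conv} and the continuity of the $T_i$ show that (i) implies (ii) and (iii). Item (iv) is a special case of (iii). If (i) fails, then (ii) and (iv) fail by Proposition~\ref{p:lines}.
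\end{proof}

\begin{remark}
Let $F$ be nonsymmetric. By Proposition~\ref{p:lines} with $m$ large, no real-valued function with bounded sublevel sets is nonincreasing under all $F$-projectors onto lines through $0$. Unlike a Bregman distance, a potential for $F$ must therefore take the number of sets into account, as $Q$ does.
\end{remark}

\section{Resolvent of the sum}\label{s:sum}

We return to \eqref{e:standing}, with $X$ of any dimension, and compute the $F$-resolvent of $\partial(f_1+\dots+f_m)$ from $T_1,\dots,T_m$. Let $x$ and $u_{1-m},\dots,u_0$ be in $X$, set $x_0=x-F^{-1}(u_{1-m}+\dots+u_0)$, and iterate
\begin{equation}\label{e:dyk}
(\forall k\geq1)\quad x_k=T_k(x_{k-1}+F^{-1}u_{k-m}),\qquad u_k=u_{k-m}+F(x_{k-1}-x_k).
\end{equation}
For $F=\Id$, indicator functions, and zero initial corrections, this is Dykstra's algorithm \cite{BD}.

\begin{theorem}[$F$-Dykstra algorithm]\label{t:dyk}
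Suppose that $\theta<\pi/(2m)$ and that $f=f_1+\dots+f_m$ is proper. Set $z=(\partial f+F)^{-1}Fx$, and let $(x_k)$ satisfy \eqref{e:dyk}. Then the following hold.
\begin{enumerate}
\item $\frac1N\sum_{k=1}^N\|x_k-z\|^2\to0$.
\item If $F(x-z)\in\sum_i\partial f_i(z)$, as is the case whenever the sum rule holds at $z$, then $x_k\to z$ in norm. In fact, $\sum_k\|x_k-z\|^p<+\infty$ for every $p>2m$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{e:dyk}, $u_k\in\partial f_k(x_k)$ and $Fx_k+u_k+\dots+u_{k-m+1}=Fx$ for $k\geq1$. The functions $\psi_k=f_k^*+f_k(z)-\scal{z}{\cdot}$ are nonnegative, and $y_k=x_k-z\in\partial\psi_k(u_k)$. Take $v_i\in\dom\psi_i$ for $1\leq i\leq m$, extend $m$-periodically to all integers, and set
\[
r=F(x-z)-\sum_{i=1}^mv_i,\qquad\eta=\|r\|^2+\sum_{i=1}^m\psi_i(v_i),\qquad\Delta=\sum_{l=1-m}^0\|u_l-v_l\|^2.
\]
Lemma~\ref{l:mem}, with $\alpha=1-\beta$, $\varphi_k=\psi_k(v_k+\cdot)$, $a_k=u_k-v_k$, $a_k^*=y_k$, and $p_k=0$, gives $[M*a,y]\geq-cN^\beta\eta$. This time $M=QR$, where $R(\zeta)=1+\zeta+\dots+\zeta^{m-1}$. Moreover,
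\[
(R*a)_k=r+e_k-Fy_k,\quad\text{where}\quad e_k=-\sum_{k-m<l\leq0}(u_l-v_l).
\]
Note that $e_k=0$ for $k\geq m$, so $\|\hat e\|^2\leq c\Delta$ on the disc. Set $E=\oint|Q|\|\hat y\|^2$. Using Proposition~\ref{p:pos}, Parseval's identity, Cauchy--Schwarz, and Lemma~\ref{l:int}(ii), we estimate
\begin{align*}
E\leq c\,[Q*y,F^*y]&\leq cN^\beta\eta+c\oint|Q|\,\Big\|\frac{\zeta r}{1-\zeta}+\hat e\Big\|\,\|\hat y\|\\
&\leq cN^\beta\eta+c\sqrt{E(N^\beta\eta+\Delta)}.
\end{align*}
Hence $E\leq c(N^\beta\eta+\Delta)$, and Lemma~\ref{l:int}(i) yields
\begin{equation}\label{e:mean}
\frac1N\sum_{k=1}^N\|x_k-z\|^2\leq c\big(\eta+N^{-\beta}\Delta\big).
\end{equation}

(i): Set $z^*=F(x-z)\in\partial f(z)$. Since $f$ is proper, $f^*$ is the lower semicontinuous hull of the infimal convolution of $f_1^*,\dots,f_m^*$ (see \cite[Chapter~15]{BC}). So there is a sequence of tuples $(v_i)$ along which $\sum_iv_i\to z^*$ and $\sum_if_i^*(v_i)\to f^*(z^*)=\scal{z}{z^*}-f(z)$. Thus $\eta$ can be made arbitrarily small. Now let $N\to+\infty$ in \eqref{e:mean}.

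(ii): Choose $v_i\in\partial f_i(z)$ with sum $F(x-z)$. Then $\eta=0$, so $E\leq c\Delta$ for every $N$. Given $p>2m$, we may choose $\beta>2/p$ in \eqref{e:standing} and apply Lemma~\ref{l:int}(iii).
\end{proof}

\begin{corollary}[von Neumann--Halperin theorem for $F$-projectors]\label{c:hal}
Suppose that $\theta<\pi/(2m)$, let $T_1,\dots,T_m$ be the $F$-projectors onto closed linear subspaces $C_1,\dots,C_m$, and let $x\in X$. Then $(T^nx)$ converges in norm to the $F$-projection $z$ of $x$ onto $\bigcap_iC_i$.
\end{corollary}
\begin{proof}
Run \eqref{e:dyk} with zero initial corrections. Then $u_{k-m}\in C_k^\perp$, so \eqref{e:dyk} reduces to \eqref{e:cyc}. Taking $v_i=0$ in \eqref{e:mean} and using $\|z\|\leq c\|x\|$, we obtain $\sum_{j=1}^n\|T^jx\|^2\leq cn\|x\|^2$. The same bound holds for $S=S_1\cdots S_m$, where $S_i$ is the $F^*$-projector onto $C_i$. For all $x$ and $y$, we have $\scal{FT_ix}{y}=\scal{FT_ix}{S_iy}=\scal{Fx}{S_iy}$, whence $\scal{FTx}{y}=\scal{Fx}{Sy}$. A standard argument (see, e.g., \cite{vC}) now gives
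\[
n\,|\scal{FT^{n+1}x}{y}|=\Big|\sum_{j=1}^n\scal{FT^jx}{S^{n+1-j}y}\Big|\leq cn\|x\|\|y\|.
\]
Thus $\sup_n\|T^n\|<+\infty$. By Theorem~\ref{t:dyk}(i), a subsequence of $T^nx-z=T^n(x-z)$ tends to $0$, and therefore so does the whole sequence.
\end{proof}

\begin{remark}
In the multiplicative Schwarz method for $Fa=b$, the Galerkin correction in a closed subspace $V_i$ maps the error to its $F^*$-projection onto $F^{-1}(V_i^\perp)$. By Corollary~\ref{c:hal}, this method converges in norm whenever $\theta<\pi/(2m)$ and $V_1+\dots+V_m$ is dense.
\end{remark}

Now suppose that $X$ is the orthogonal sum of closed subspaces $X_1,\dots,X_m$, and write $a^i$ for the component of $a$ in $X_i$. Let $g_i\in\Gamma_0(X_i)$ and $b\in X$. By strong monotonicity, the variational inequality
\begin{equation}\label{e:vi}
(b-Fa)^i\in\partial g_i(a^i)\qquad(1\leq i\leq m)
\end{equation}
has a unique solution $\bar a$. The \emph{block Gauss--Seidel method} obtains $a_k$ from $a_{k-1}$ by solving the $i$th inclusion for the $i$th component, where $i\equiv k\pmod m$, with the other components held fixed. If the diagonal blocks of $F$ are symmetric, then this is sequential best response in an $m$-player game. The proof below adapts the known duality between Dykstra's algorithm and block relaxation \cite{GM}.

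\begin{corollary}[nonsymmetric Gauss--Seidel method]\label{c:gs}
Suppose that $\theta<\pi/(2m)$. Then there is an integer $N$, depending only on $F$ and $m$, such that
\[
(\forall k\geq0)\quad\|a_k-\bar a\|\leq\sqrt N\,2^{-k/N}\|a_0-\bar a\|.
\]
\end{corollary}
\begin{proof}
Set $f_i(y)=g_i^*(y^i)$ and $x_k=b-Fa_k$. With $i\equiv k\pmod m$, set $u_k=a_k^i$ for $k\geq1$, and $u_k=a_0^i$ for $k\leq0$. For $k\geq1$, we have $u_k\in\partial f_k(x_k)$ and $u_k-u_{k-m}=F^{-1}(x_{k-1}-x_k)$. This is \eqref{e:dyk} for $x=b$ and the kernel $F^{-1}$, whose angle is $\theta$. By \eqref{e:vi}, $z=b-F\bar a$, and the choice $v_i=\bar a^i$ gives $\eta=0$ and $\Delta=\|a_0-\bar a\|^2$. By \eqref{e:mean}, there is $N$, depending only on $F$ and $m$, with
\[
\frac1N\sum_{k=1}^N\|a_k-\bar a\|^2\leq\frac14\|a_0-\bar a\|^2.
\]
So each of the next $N$ errors is at most $\sqrt N/2$ times the initial error, and one of them is at most half of it. Restart from that iterate, relabel the blocks cyclically, and repeat.
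\end{proof}

\section{Examples}\label{s:ex}

Proposition~\ref{p:lines} shows that Theorem~\ref{t:dyk} and Corollary~\ref{c:hal} fail for every kernel with $\theta>\pi/(2m)$. The angle in Corollary~\ref{c:gs} is also best possible, even for linear systems with scalar blocks.

\begin{example}
Let $\pi/(2m)<\vartheta<\pi/2$, let $G$ be the $m\times m$ matrix with entries $G_{ij}=\cos(\vartheta+(i-j)\pi/m)$, and let $\ve>0$. Then $F=G+\ve\Id$ is a kernel with angle at most $\vartheta$. If $\ve$ is small, then the Gauss--Seidel method for $Fa=0$ diverges for some starting point.
\end{example}
\begin{proof}
We have $G=V^*RV$, where $R$ is the rotator by $\vartheta$ and the $j$th column of $V$ is $(\cos(j\pi/m),-\sin(j\pi/m))$. This gives the first claim. Set $s_k=\big(\sin((i-k)\pi/m)\big)_{i=1}^m$ and $\kappa=\cos(\pi/m)+\tan\vartheta\sin(\pi/m)>1$. If $G_k$ is the $k$th column of $G$, then
\[
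s_{k-1}-\frac{\sin(\pi/m)}{\cos\vartheta}\,G_k=\kappa s_k,
\]
and the $k$th entry of this vector vanishes. For $\ve=0$, the $k$th step thus turns the residual $Ga=s_{k-1}$ into $\kappa s_k$. Since $s_0$ is in the range of $G$ and $s_m=-s_0$, the matrix of a full sweep has spectral radius at least $\kappa^m>1$. This matrix depends continuously on $\ve\geq0$.
\end{proof}

Our second example shows that the restriction on the dimension in Theorem~\ref{t:main} cannot be removed, however small the angle.

\begin{example}\label{ex:unb}
Let $0<\theta<\pi/2$. Let $X$ be the complex space $L^2([0,+\infty[,e^{-t}dt)$, regarded as a real Hilbert space, and let $F$ be multiplication by $e^{\ii\theta}$. Then there is a Lipschitz continuous convex function $f$ with a minimizer such that $(\partial f+F)^{-1}F$ has an unbounded orbit. The same thus holds for $T$ when $f_1=f$ and $f_2=\dots=f_m=0$.
\end{example}
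\begin{proof}
Set $\gamma(s)=(\cos\theta+s\sin\theta)/(1+s^2)$ and $h=\tan(\theta/2)$. Then $\gamma$ is positive and decreasing on $[h,+\infty[$, and $\gamma(h)=\cos^2(\theta/2)>\gamma(0)$. Fix $q$ with $1<q<\gamma(h)/\gamma(0)$. Set $\xi_k(t)=q^ke^{\ii kht}$ for $k\geq0$, and $g_k=F(\xi_{k-1}-\xi_k)$ for $k\geq1$. Then $\|\xi_k\|=q^k$ and $\scal{F\xi_k}{\xi_l}=q^{k+l}\gamma((l-k)h)$. Hence there are $\mu>0$ and $\nu>0$ such that, for all $k\geq1$,
\[
\scal{g_k}{\xi_k}=\mu q^{2k},\qquad\scal{g_k}{\xi_{k-1}-\xi_k}=\nu q^{2k},\qquad(\forall l>k)\quad\scal{g_k}{\xi_l}\leq0.
\]
Choose an integer $R$ so large that $r=q^2/R<1$ satisfies $4r\leq\nu$ and $\nu r/(1-r)\leq\mu$. Set $b_k=\nu r^{k+1}/(1-r)$ and
\[
\varphi_k=b_k+R^{-k}\scal{g_k}{\cdot-\xi_k},\qquad f=\max\Big\{0,\sup_{k\geq1}\varphi_k\Big\}.
\]
We have $\varphi_k(\xi_k)=b_k$ and $\varphi_k(\xi_{k-1})=b_{k-1}$. At $0$, and at $\xi_l$ for $l>k$, the value of $\varphi_k$ is at most $b_k-\mu r^k\leq0$. For $l\leq k-2$, we have $\varphi_k(\xi_l)\leq b_k+4r^k\leq b_k+\nu r^{k-1}\leq b_l$. Thus $f$ is convex and Lipschitz continuous, $f(0)=0=\min f$, and $f(\xi_l)=b_l$ for all $l$. By convexity, $f=\varphi_k$ on the segment $[\xi_{k-1},\xi_k]$, so $R^{-k}g_k$ is a subgradient of $f$ at each of its points. The $F$-resolvent iteration therefore moves from $\xi_{k-1}$ to $\xi_k$ in $R^k$ equal steps, and the orbit of $\xi_0$ contains every $\xi_k$.
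\end{proof}

\begin{remark}
We close with three questions that are not settled here. First, we do not know whether the full sequence in Theorem~\ref{t:dyk} converges without the condition in (ii), as it does for subspaces. Second, we have not decided Theorem~\ref{t:dyk} and Corollary~\ref{c:hal} for infinite-dimensional kernels with $\theta=\pi/(2m)$ whose angle is not attained. Third, the framework of \cite{BWY} also admits nonlinear kernels, whereas Proposition~\ref{p:pos} relies on linearity. It would be valuable to know which nonlinear notion of angle, if any, governs cyclic iterations in that generality.
\end{remark}

\end{document}
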